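# The exact gap between fast and slow parametrization for a hybrid projection-proximal point algorithm coupled with penalty methods

Claude

*Autonomous unpublished manuscript*

Alvarez, Carrasco and Pichard proved convergence theorems for a diagonal hybrid projection-proximal point algorithm when the optimal path has finite length and the approximation parameter vanishes either fast or slowly. We determine how far these conditions can be relaxed for penalty methods with nonincreasing parameter, applied to solvable smooth convex programs with a Slater point. Our class of penalties includes the exponential penalty and the logarithmic and inverse barriers. One explicit summability condition is necessary and sufficient for convergence on all such programs in finite dimension, with no assumption on the optimal path. If the path has finite length and the constraint gradients span the space, exactly one more regime, a slow one, guarantees convergence. For each schedule between the two regimes we construct such a program, of class $C^\infty$ in $\mathbb R^4$, whose iterates from an open set of starting points cluster on a whole circle. We also find the exact condition for log-exp smoothing of smooth minimax problems, and a planar viscosity counterexample for each slow schedule.

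*Key words:* penalty and barrier methods; diagonal iteration; proximal point; hybrid method; counterexample

*MSC2020 Subject Classification:* Primary: 90C25, 65K05; Secondary: 90C51

---

## 1. Introduction

Let $H$ be a real Hilbert space. We write $\Gamma_0(H)$ for the proper, lower semicontinuous convex functions on $H$, and $\partial_\delta$ for the $\delta$-subdifferential. Consider the program
$$f^*=\min\{f(x)\mid h_i(x)\le 0,\ i=1,\dots,m\},\tag{1}$$
where $f,h_i\colon H\to\mathbb R$ are convex. For $\alpha\in(0,1]$, we call (1) *$\alpha$-smooth* if its data have locally $\alpha$-Hölder gradients, its solution set $S$ is nonempty, and Slater's condition holds. Its penalty approximation is
$$f(x,\varepsilon)=f(x)+\varepsilon\sum_{i=1}^m\psi\big(h_i(x)/\varepsilon\big).\tag{2}$$
Here $\psi\in\Gamma_0(\mathbb R)$, $\kappa:=\sup\operatorname{dom}\psi\ge0$, and $\psi'$ is an increasing bijection from $(-\infty,\kappa)$ onto $(0,\infty)$.

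A *schedule* is a pair of positive sequences $(\lambda_k)$, $(\varepsilon_k)$ with $\sum\lambda_k=\infty$ and $\varepsilon_k\searrow0$. Put $f_k=f(\cdot,\varepsilon_k)$. The algorithm of Alvarez, Carrasco and Pichard [1], which builds on Solodov and Svaiter [17], repeats two steps.

- **Proximal step.** Find $z^k$ and $g^k\in\rho_k\partial_{\delta_k}f_k(z^k_\rho)$, where $z^k_\rho=x^k+(z^k-x^k)/\rho_k$, such that
$$\|(z^k-x^k)/\lambda_k+g^k\|^2\le\sigma^2\big(\|z^k-x^k\|^2/\lambda_k^2+\|g^k\|^2\big).\tag{3}$$
- **Projection step.** Set
$$x^{k+1}=x^k-\beta_kg^k,\qquad \beta_k=\langle g^k,x^k-z^k\rangle/\|g^k\|^2,\tag{4}$$
with $\beta_k=\lambda_k$ if $g^k=0$.

We fix $\sigma\in[0,1)$ and $0<R_1\le R_2<2$. A *run* is a sequence $(x^k)$ satisfying (3)–(4) with $\rho_k\in[R_1,R_2]$, $\delta_k\ge0$ and $\sum\lambda_k\delta_k<\infty$. The exact proximal point algorithm is the case $\sigma=0$, $\rho_k\equiv1$, $\delta_k\equiv0$.

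The two convergence theorems of [1] that apply to the usual penalties require an optimal path $x(\varepsilon)\in\operatorname{Argmin}f(\cdot,\varepsilon)$ of finite length. Theorem 4.1 there treats fast schedules, and its condition is made explicit for linear programs. Theorem 4.2 treats slow schedules under local strong convexity. This leaves two questions. What is the right fast condition for nonlinear programs? Does the algorithm converge between the two regimes?

To state the answers, define $\tau(\varepsilon)>0$ and $\theta(\varepsilon)$ by
$$\tau(\varepsilon)^\alpha=\psi'\big(-\tau(\varepsilon)/\varepsilon\big),\qquad\theta(\varepsilon)=\tau(\varepsilon)^{1+\alpha}.\tag{5}$$
For $\alpha=1$, $\tau$ is the optimal path of the problem $\min\{t^2/2\mid t\ge0\}$. Our convergence results assume that, for some $A\ge1$,
$$s\,\psi'(-s)\le A\,t\,\psi'(-t)\qquad\text{whenever }1\le t\le s.\tag{6}$$
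Under (6), all runs converge on all finite-dimensional $\alpha$-smooth programs **if and only if**
$$\sum\lambda_k\theta(\varepsilon_k)<\infty\tag{7}$$
(Theorems 3.1 and 4.1).

Now let $\alpha=1$ and suppose also that $\psi''$ is continuous and nondecreasing. Restrict attention to $C^2$ programs whose constraint gradients span the space and whose optimal path has finite length. Then all runs converge on all these programs **if and only if** either (7) holds or
$$\sum\lambda_k\psi'(-c/\varepsilon_k)=\infty\quad\text{for every }c>0\tag{8}$$
(Theorem 5.1). For the standard penalties, the conditions read as follows.

| $\psi(s)$ | Fast regime (7), $\alpha=1$ | Slow regime (8) | Gap for $\lambda_k=1$, $\varepsilon_k=(k+1)^{-a}$ |
|---|---|---|---|
| $e^s$ | $\sum\lambda_k\varepsilon_k^2\log^2\varepsilon_k<\infty$ | $\sum\lambda_ke^{-c/\varepsilon_k}=\infty$ for all $c>0$ | $0<a\le1/2$ |
| $-1/s$ | $\sum\lambda_k\varepsilon_k^{4/3}<\infty$ | $\sum\lambda_k\varepsilon_k^2=\infty$ | $1/2<a\le3/4$ |
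| $-\log(-s)$ | $\sum\lambda_k\varepsilon_k<\infty$ | $\sum\lambda_k\varepsilon_k=\infty$ | empty |

Our counterexamples depend on the schedule and on $\sigma,R_1,R_2$. They cover exact proximal iterations, so the divergence is not caused by errors.

The fast and slow regimes go back to Attouch and Cominetti [4] and Cominetti [11]. For the exponential penalty in linear programming, convergence needs neither regime; see Baillon and Cominetti [7] and Alvarez and Cominetti [2]. General penalties of the form (2) were studied in [6], and Cominetti and Courdurier [12] proved convergence of the coupled dynamics under additional hypotheses. We borrow from [7, 11] the idea of comparing the iterates with a moving point that tends to a given solution. For viscosity methods, convergence under problem-dependent summability conditions is proved in [3, 5, 10], and such conditions remain in use [8].

On the negative side, Gilbert, Gonzaga and Karas [13] and Bolte and Pauwels [9] constructed smooth convex problems with ill-behaved central or Tikhonov paths. In Theorem 5.1 the path is monotone and has finite length, and it is the iterates that diverge, under a prescribed schedule. Tao [18] obtained a circle of cluster points for a different algorithm, a variable-smoothing splitting method. To our knowledge, the characterizations above are new.

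After the preliminaries of §2, we prove that (7) is sufficient in §3 and necessary in §4. The gap is treated in §5. In §6 we turn to log-exp smoothing and to the question on viscosity methods in [1, Remark 4.4].

## 2. Preliminaries

All that we need about the algorithm is the following inequality.

**Lemma 2.1** *There is $\Gamma\ge1$, depending only on $\sigma,R_1,R_2$, such that every run for any $(f_k)\subset\Gamma_0(H)$ satisfies*
$$\|x^{k+1}-u\|^2\le\|x^k-u\|^2-\gamma_k\langle g^k/\rho_k,z^k_\rho-u\rangle-\|z_\rho^k-x^k\|^2/\Gamma\qquad(u\in H),$$
*where $\gamma_k:=2\rho_k\beta_k\in[\lambda_k/\Gamma,\Gamma\lambda_k]$.*

*Proof.* Lemmas 2.2 and 2.3 of [1] give
$$(1-\sigma^2)\|z^k-x^k\|\le2\lambda_k\|g^k\|,\qquad \tfrac{1-\sigma^2}{2}\lambda_k\le\beta_k\le\tfrac{2}{1-\sigma^2}\lambda_k,$$
$$\|x^{k+1}-u\|^2=\|x^k-u\|^2-2\beta_k\langle g^k,z_\rho^k-u\rangle-(2/\rho_k-1)\beta_k^2\|g^k\|^2.$$
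The first line implies $\|z_\rho^k-x^k\|\le4\beta_k\|g^k\|/(R_1(1-\sigma^2)^2)$, and the claim follows. □

The next lemma is a quantitative form of the argument in [1, Proposition 4.1].

**Lemma 2.2** *Let $u^k\in H$ and $e_k\ge0$. Suppose that*
$$D_k:=e_k+\langle g^k/\rho_k,z^k_\rho-u^k\rangle\ge0\qquad(k_0\le k<k_1),$$
*and put $\Delta_k=(\lambda_kD_k+\|z^k_\rho-x^k\|^2)/\Gamma$. Then, with all sums over $k_0\le k<k_1$,*
$$\Big(\|x^{k_1}-u^{k_1}\|^2+\sum\Delta_k\Big)^{1/2}\le\|x^{k_0}-u^{k_0}\|+\Big(\Gamma\sum\lambda_ke_k\Big)^{1/2}+\sum\|u^{k+1}-u^k\|.\tag{9}$$
*If $D_k\ge0$ for all large $k$, $\sum\lambda_ke_k<\infty$ and $\sum\|u^{k+1}-u^k\|<\infty$, then $\|x^k-u^k\|$ converges, $\sum\lambda_kD_k<\infty$, and $z_\rho^k-x^k\to0$.*

*Proof.* Lemma 2.1 gives $\|x^{k+1}-u^k\|^2+\Delta_k\le\|x^k-u^k\|^2+\Gamma\lambda_ke_k$. By the triangle inequality, the numbers
$$\Phi_l=\Big(\|x^l-u^l\|^2+\sum_{k_0\le k<l}\Delta_k+\Gamma\sum_{l\le k<k_1}\lambda_ke_k\Big)^{1/2}$$
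therefore satisfy $\Phi_{l+1}\le\Phi_l+\|u^{l+1}-u^l\|$. Summation yields (9). For the last assertion, let $k_1\to\infty$ and then $k_0\to\infty$. □

We also need two facts about the penalty.

**Lemma 2.3** *For $M\ge1$, the equation $Mt^\alpha=\psi'(-t/\varepsilon)$ has a unique root $\tau_M(\varepsilon)>0$. It is nondecreasing in $\varepsilon$, and $M^{-1/\alpha}\tau\le\tau_M\le\tau$. As $\varepsilon\to0$, we have $\tau_M(\varepsilon)\to0$ and $\tau_M(\varepsilon)/\varepsilon\to\infty$.*

*Proof.* The continuous function $Mt^\alpha-\psi'(-t/\varepsilon)$ increases with $t$ and decreases with $\varepsilon$. It is negative for small $t$ and positive for large $t$. It is nonpositive at $M^{-1/\alpha}\tau(\varepsilon)$ and nonnegative at $\tau(\varepsilon)$. For fixed $c>0$ and small $\varepsilon$, it is positive at $t=c$ and negative at $t=c\varepsilon$. □

**Lemma 2.4** *Let (1) be $\alpha$-smooth. Then $\limsup_{\varepsilon\to0}\inf f(\cdot,\varepsilon)\le f^*$. If $k_j\to\infty$, $y^j\rightharpoonup\hat x$ and $\limsup_j f_{k_j}(y^j)\le f^*$, then $\hat x\in S$.*

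*Proof.* If $x$ is strictly feasible, then $f(x,\varepsilon)\le f(x)+m\varepsilon\psi(-1)$ for small $\varepsilon$. Such points approximate any solution, which proves the first claim.

Every $\mu>0$ is a value of $\psi'$, so $\psi(s)-\mu s$ is bounded below. By weak lower semicontinuity, $f(\hat x)+\sum\mu_ih_i(\hat x)\le f^*$ for all $\mu\in(0,\infty)^m$. Letting $\mu_i\to\infty$ gives $h_i(\hat x)\le0$, and letting $\mu\to0$ gives $f(\hat x)\le f^*$. □

## 3. Fast parametrization without an optimal path

We replace the optimal path by an explicit curve ending at a given solution. Its first correction accounts for the constraints with positive multipliers. Its second moves away from the other active constraints.

**Proposition 3.1** *Assume (6). Let (1) be $\alpha$-smooth and $\bar x\in S$. There are $w,d\in H$, $M\ge1$ and $C>0$ such that $u(\varepsilon)=\bar x+\varepsilon w+\tau_M(\varepsilon)d$ has the following properties:*

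(i) $\limsup_{\varepsilon\to0}f(u(\varepsilon),\varepsilon)\le f^*$.

(ii) *For all sufficiently small $\varepsilon$, and all $z\in H$, $\delta\ge0$ and $g\in\partial_\delta f(\cdot,\varepsilon)(z)$,*
$$\langle g,u(\varepsilon)-z\rangle\le C\theta(\varepsilon)+2\delta.$$

*Proof.* Let $I=\{i\mid h_i(\bar x)=0\}$, $a_0=\nabla f(\bar x)$ and $a_i=\nabla h_i(\bar x)$. By the Karush–Kuhn–Tucker conditions, the linear program
$$\min\{\langle a_0,d\rangle\mid\langle a_i,d\rangle\le0,\ i\in I\},$$
posed on the span of these gradients, is solved by $0$. A solvable linear program has a strictly complementary primal-dual solution [14]. After scaling, we obtain $J\subset I$, numbers $\bar\mu_i>0$ for $i\in J$, and $d$ such that
$$a_0+\sum_{i\in J}\bar\mu_ia_i=0,\qquad\langle a_i,d\rangle=0\ \ (i\in J),\qquad\langle a_i,d\rangle\le-2\ \ (i\in I\setminus J).$$

Minimize the coercive function $\sum_{i\in J}[\psi(s_i)-\bar\mu_is_i]$ over the subspace $\{(\langle a_i,w\rangle)_{i\in J}\mid w\in H\}$ of $\mathbb R^J$. By Slater's condition, this subspace contains a vector with negative entries. A minimizer $s_i=\langle a_i,w\rangle$ thus exists. All $s_i$ are less than $\kappa$, since otherwise the directional derivative towards that vector would be $-\infty$. With $\mu_i=\psi'(s_i)$, stationarity gives $a_0+\sum_J\mu_ia_i=0$. Hence $\bar x$ minimizes
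$$\ell=f+\sum_{i\in J}\mu_ih_i.$$
If $J=\emptyset$, take $w=0$. Fix $\eta>0$ with $s_i+\eta<\kappa$ for all $i\in J$.

Write $t=\tau_M(\varepsilon)$ and $u=u(\varepsilon)$. For small $\varepsilon$ we have $\varepsilon\le t$, so $\|u-\bar x\|\le(\|w\|+\|d\|)t$. The first-order Taylor remainders of $f$ and the $h_i$ at $\bar x$, evaluated at $u$, then lie in $[0,Lt^{1+\alpha}]$, where $L$ does not depend on $M$. By (6),
$$Mt^{1+\alpha}=t\psi'(-t/\varepsilon)\le A\psi'(-1)\varepsilon.$$
Fix $M\ge\max\{1,LA\psi'(-1)/\eta\}$. Using $\varepsilon=o(t)$ and $t\to0$, we get for small $\varepsilon$
$$0\le h_i(u)-\varepsilon s_i\le Lt^{1+\alpha}\le\eta\varepsilon\ \ (i\in J),\qquad h_i(u)\le-t\ \ (i\notin J).\tag{10}$$
Thus all $h_i(u)/\varepsilon$ stay below a constant smaller than $\kappa$, which proves (i).

Let $y$ belong to the open set $U_\varepsilon=\{y\mid h_i(y)<\kappa\varepsilon\text{ for all }i\}$, and put $p_i=\psi'(h_i(y)/\varepsilon)$. By convexity,
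$$\langle\nabla f(y,\varepsilon),u-y\rangle\le\ell(u)-\ell(y)+\sum_{i\in J}(p_i-\mu_i)\big(h_i(u)-h_i(y)\big)+\sum_{i\notin J}p_i\big(h_i(u)-h_i(y)\big).$$
We bound the three kinds of terms, using (10).

- We have $\ell(u)-\ell(y)\le\ell(u)-\ell(\bar x)\le(1+\sum_J\mu_i)Lt^{1+\alpha}$.
- A term with $i\in J$ is positive only if $\varepsilon s_i<h_i(y)<h_i(u)$. It is then at most $\psi'(s_i+\eta)Lt^{1+\alpha}$.
- A term with $i\notin J$ is positive only if $b:=-h_i(y)>t$. By (6), it is then at most $b\psi'(-b/\varepsilon)\le At\psi'(-t/\varepsilon)=AMt^{1+\alpha}$.

Since $t^{1+\alpha}\le\theta(\varepsilon)$, there is $C$ such that $\langle\nabla f(y,\varepsilon),u-y\rangle\le C\theta(\varepsilon)/2$ on $U_\varepsilon$.

Finally, let $g\in\partial_\delta f(\cdot,\varepsilon)(z)$. Then $f(z,\varepsilon)<\infty$, so $y=(z+u)/2\in U_\varepsilon$. Because $y-z=u-y$,
$$\tfrac12\langle g,u-z\rangle-\delta\le f(y,\varepsilon)-f(z,\varepsilon)\le\langle\nabla f(y,\varepsilon),u-y\rangle\le C\theta(\varepsilon)/2.\qquad\square$$

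**Theorem 3.1** *Assume (6) and (7), and let (1) be $\alpha$-smooth.*

(i) *If $\dim H<\infty$, every run converges to a point of $S$.*

(ii) *If $\inf_k\lambda_k>0$, every run converges weakly to a point of $S$.*

*Proof.* Fix $\bar x\in S$, and take $u^k=u(\varepsilon_k)$ and $e_k=C\theta(\varepsilon_k)+2\delta_k$ from Proposition 3.1. The sequences $\varepsilon_k$ and $\tau_M(\varepsilon_k)$ are monotone, so $\sum\|u^{k+1}-u^k\|<\infty$. By Lemma 2.2, $\|x^k-\bar x\|$ converges, $z^k_\rho-x^k\to0$ and $\sum\lambda_kD_k<\infty$. The $\delta_k$-subgradient inequality gives
$$f_k(z^k_\rho)\le f_k(u^k)+D_k.$$
By Proposition 3.1(i) and Lemma 2.4, any weak limit of a subsequence along which $D_k\to0$ lies in $S$.

In case (i), $\liminf D_k=0$, so the run has a cluster point $\hat x\in S$. Taking $\bar x=\hat x$ proves convergence. In case (ii), $D_k\to0$, so all weak cluster points lie in $S$. Since the distance to each point of $S$ converges, Opial's lemma [16] gives weak convergence. □

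## 4. Smooth programs with prescribed oscillations

Throughout this section $\delta_k\equiv0$, and $t_j=10^{-3}\,4^{-j}$ for $j\ge0$.

Let $\chi\in C^\infty(\mathbb R)$ vanish on $(-\infty,0]$, with $\chi''$ a probability density that is positive on $(0,1)$, zero elsewhere, and symmetric about $1/2$. Then $0\le\chi'\le1$ and $\chi'>0$ on $(0,\infty)$. Also $\chi(t)\ge t-1/2$, with equality exactly when $t\ge1$.

We use variables $x=(p,r,y)\in\mathbb R^n\times\mathbb R\times\mathbb R$. The constraint $y\ge0$ will be active with zero multiplier, and its penalty will produce a force of size at least a multiple of $\theta(\varepsilon)$ in the direction of $r$. A sequence of ever softer tilted walls will convert this force into motion of $p$.

### 4.1 The force produced by a degenerate constraint

Given $(F_\varepsilon)_{0<\varepsilon\le\varepsilon_0}\subset\Gamma_0(\mathbb R^2)$, consider the convex functions $V_\varepsilon(r)=\inf_yF_\varepsilon(r,y)$. We call $(F_\varepsilon)$ a *driving family* for the schedule if the following hold.

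(a) For $r\in[0,1]$, the infimum is attained at a point $y(r,\varepsilon)\in[0,t_0]$ that is nondecreasing in $r$ and in $\varepsilon$. Moreover, $y(1,\varepsilon)\to0$ as $\varepsilon\to0$.

(b) $V_\varepsilon$ is differentiable at each $r\in[0,1]$, where $-V_\varepsilon'(r)$ is positive and nondecreasing in $\varepsilon$. Moreover, $V'_\varepsilon(0)\to0$ as $\varepsilon\to0$, and $\sum\lambda_k|V'_{\varepsilon_k}(1)|=\infty$.

(c) For each $t>0$, $\ \liminf_{\varepsilon\to0}\,\inf\{F_\varepsilon(r,y)-V_\varepsilon(r)\mid r\in[0,1],\ |y|\ge t\}>0$.

Define
$$Q(r,y)=\chi(N-1)-r-\tfrac12,\qquad N=\big(|r+2|^{1+\alpha}+|y|^{1+\alpha}\big)^{1/(1+\alpha)}.$$
This function is convex and has a locally $\alpha$-Hölder gradient. For $\alpha=1$ it is $C^\infty$ with bounded Hessian. We have $Q\ge N-(r+2)\ge0$, and the first inequality is an equality exactly when $N\ge2$. Hence $Q$ vanishes exactly on $\{r\ge0,\ y=0\}$.

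**Lemma 4.1** *Suppose that (7) fails, and let $\iota\in\{0,1\}$. For large $M$,*
$$F_\varepsilon(r,y)=MQ(r,y)+\varepsilon\psi(-y/\varepsilon)+\iota\,\varepsilon\psi\big(-(1+r)/\varepsilon\big)$$
*is a driving family with $y(r,\varepsilon)>0$. The last term is omitted when $\iota=0$.*

*Proof.* For $r\ge0$ and $y>0$, put $b=y/(r+2)$. Then
$$Q_y=(y/N)^\alpha,\qquad -Q_r=1-(1+b^{1+\alpha})^{-\alpha/(1+\alpha)},$$
and both expressions are increasing functions of $b$.

The minimizer $y(r,\varepsilon)$ is the unique positive root of $MQ_y(r,y)=\psi'(-y/\varepsilon)$. The left side increases with $y$ and decreases with $r$. The right side decreases with $y$, increases with $\varepsilon$, and tends to $0$ with $\varepsilon$. So (a) holds once $M\ge1$ and $MQ_y(1,t_0)\ge\psi'(-t_0/\varepsilon_0)$. Since $Q_y\le y^\alpha$, Lemma 2.3 also gives
$$y(r,\varepsilon)\ge\tau_M(\varepsilon)\ge M^{-1/\alpha}\tau(\varepsilon).$$

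Write $\bar y=y(r,\varepsilon)$. The function $V_\varepsilon$ lies between $F_\varepsilon(\cdot,\bar y)$ and the tangent of the latter at $r$. It is therefore differentiable at $r$, with
$$-V_\varepsilon'(r)=-MQ_r(r,\bar y)+\iota\psi'\big(-(1+r)/\varepsilon\big).$$
This is positive, nondecreasing in $\varepsilon$, and tends to $0$ with $\varepsilon$. For $b\le1$, $-Q_r$ is at least a positive multiple of $b^{1+\alpha}$. Hence $|V'_\varepsilon(1)|$ is at least a positive multiple of $\theta(\varepsilon)$, and (b) follows.

By convexity of $\psi$,
$$F_\varepsilon(r,y)-V_\varepsilon(r)\ge M\big[Q(r,y)-Q(r,\bar y)-Q_y(r,\bar y)(y-\bar y)\big].$$
At $y=\pm t$, the right side tends to $MQ(r,t)\ge MQ(1,t)>0$, uniformly for $r\in[0,1]$. Once $\bar y<t$, convexity in $y$ extends the bound to $|y|\ge t$. This proves (c). □

### 4.2 Steering the iterates

Let $B$ be the closed unit ball of $\mathbb R^n$. We identify $q\in\mathbb R^n$ with $(q,0,0)$. The next result forces the algorithm to visit any prescribed sequence of polytopes, in an almost Fejér monotone way.

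**Proposition 4.1** *Let $(F_\varepsilon)$ be a driving family, and let $C_1,C_2,\dots\subset B$ be nonempty polytopes. Let $\Pi_k\in\Gamma_0(\mathbb R^n)$ be nonnegative, and suppose that $\pi_k=\sup_B\Pi_k$ satisfies $\Gamma\sum\lambda_k\pi_k\le t_0^2/2$.*

*There are integers $0=K_0<K_1<\cdots$ and a convex $C^\infty$ function $G\colon\mathbb R^{n+1}\to[0,\infty)$ with Lipschitz gradient such that every run with $\delta_k\equiv0$ for*
$$f_k(p,r,y)=G(p,r)+F_{\varepsilon_k}(r,y)+\Pi_k(p)$$
*satisfies, for each $j\ge1$:*

(i) *$\|x^l-q\|\le\|x^k-q\|+10t_{j-1}$ whenever $q\in C_j$ and $K_{j-1}\le k\le l\le K_j$.*

(ii) *$\operatorname{dist}(x^{K_j},C_j)\le12t_{j-1}$, provided that $\|x^0\|\le j+3$.*

*In addition:*

(iii) *$G=0$ on $B\times(-\infty,0]$, $G>0$ where $r>0$, and $\{p\mid G(p,0)=0\}$ is bounded.*

(iv) *If every $C_j$ contains $0$, then $G+F_\varepsilon$ has a minimizer $(0,r(\varepsilon),y(\varepsilon))$ with $r(\varepsilon)\in(0,1]$ and $y(\varepsilon)=y(r(\varepsilon),\varepsilon)$. Both functions are nondecreasing and tend to $0$ with $\varepsilon$.*

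*Proof.* Write $F_k=F_{\varepsilon_k}$ and $V_k=V_{\varepsilon_k}$. Describe $C_j$ by finitely many affine inequalities $l(p)\le0$. Let $\varphi_j$ be the sum of the functions $\chi\circ l$, multiplied by a positive constant so that $\varphi_j\le t_j$ on $B$. It is convex, nonnegative and vanishes exactly on $C_j$, so it is coercive. Each of its derivatives of positive order is bounded. We set
$$G(p,r)=b_0\chi(r-t_0)+\sum_{j\ge1}\Big[a_j\chi\big(r-3t_j+\varphi_j(p)\big)+b_j\chi(r-t_j)\Big],\tag{11}$$
with positive coefficients to be chosen. Let $W(r)$ be the same sum with every $\varphi_j$ replaced by $0$, so that $G\ge W$.

For $j\ge1$, we require that $a_j,b_j\le2^{-j}$, and that the derivatives of orders $1,\dots,j+1$ of the corresponding terms be bounded by $2^{-j}$. All terms vanish on $B\times(-\infty,0]$. Hence $G$ is finite, convex and $C^\infty$ with Lipschitz gradient. It satisfies (iii), because $t_j\to0$ and $\varphi_1$ is coercive.

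*Step 1: the effect of one wall.* Fix $j\ge1$ and $a_j>0$. Put $\bar r=3t_j$ and $\eta_k=-V_k'(\bar r)$. By (b) and convexity, $\eta_k>0$, $\eta_k\to0$ and $\sum\lambda_k\eta_k=\infty$. Choose $s\in(0,t_j/3]$ such that $\varphi_j(p)<3s$ implies $\operatorname{dist}(p,C_j)\le t_j$.

We claim that, for all large $k$ and all $z=(p,r,y)$,
$$\operatorname{dist}(z,C_j)>5t_j\ \Longrightarrow\ E:=a_j\chi\big(r-\bar r+\varphi_j(p)\big)+F_k(r,y)-V_k(\bar r)\ge s\eta_k.\tag{12}$$
We may assume that $F_k(r,y)<\infty$. Let $\zeta=r-\bar r+\varphi_j(p)$. For large $k$ we have $2\eta_k\le a_j\chi'(s)$, and so
$$a_j\chi(\zeta)\ge2\eta_k(\zeta-s)^+\ge\eta_k(|\zeta|+\zeta-2s).$$
Convexity gives $V_k(r)\ge V_k(\bar r)-\eta_k(\zeta-\varphi_j(p))$. Therefore
$$E\ge\eta_k\big(|\zeta|+\varphi_j(p)-2s\big)+F_k(r,y)-V_k(r).$$

Suppose that $E<s\eta_k$. Then $|\zeta|+\varphi_j(p)<3s$, so $\operatorname{dist}(p,C_j)\le t_j$ and $2t_j\le r\le4t_j$. Also $F_k(r,y)-V_k(r)<3s\eta_k$. By (c), this forces $|y|<t_j$ once $k$ is large, independently of $z$. Thus $\operatorname{dist}(z,C_j)\le\sqrt{18}\,t_j<5t_j$, which proves (12).

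*Step 2: choice of the coefficients.* We shall arrange that, for every $j\ge0$,
$$-V_k'(0)\le b_j\chi'(t_j)\ \text{ and }\ y(1,\varepsilon_k)\le t_j\quad(k\ge K_j),\qquad\Gamma\sum_{k\ge K_j}\lambda_k\pi_k\le t_j^2/2.\tag{13}$$
For $j=0$ it suffices to take $b_0$ large. At stage $j\ge1$, proceed in the following order.

1. Choose $a_j>0$ subject to all earlier requirements. Let $s$ and $\eta_k$ be as in Step 1.
2. Choose $K_j'\ge K_{j-1}$ so that (12) holds for $k\ge K_j'$. Since $\sum\lambda_k\eta_k=\infty$, we can then choose $K_j''$ with
$$\sum_{K_j'\le k<K_j''}\min\{s\lambda_k\eta_k/2,\ t_j^2\}>\Gamma(4j+2)^2.\tag{14}$$
3. Require of the coefficients not yet chosen that
$$b_j+\sum_{i>j}(a_i+b_i)\le\min_{K_j'\le k<K_j''}s\eta_k/2.\tag{15}$$
4. Choose $b_j>0$ subject to all requirements so far. Then choose $K_j\ge K_j''$ so large that (13) holds.
5. Require of the coefficients not yet chosen that
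$$\Gamma\Big(\sum_{k<K_j}\lambda_k\Big)\sum_{i>j}a_i\le t_{j-1}^2/2.\tag{16}$$

Each of (15) and (16) bounds a sum of future coefficients by some $c>0$. It is met by keeping the $i$-th of these coefficients below $2^{-i}c$. Only finitely many requirements are in force at each choice, so the induction can be carried out.

*Step 3: a monotone path.* The function $W'+V_\varepsilon'$ is continuous and strictly increasing on $[0,1]$, since $W''>0$ on $(0,1]$. It is negative at $0$, and by (13) and (b) it is nonnegative at $2t_0$. Let $r(\varepsilon)$ be its root, and put $y(\varepsilon)=y(r(\varepsilon),\varepsilon)$.

By (a) and (b), both functions are nondecreasing, and $(r(\varepsilon),y(\varepsilon))$ minimizes $W+F_\varepsilon$. Since $W'(2t_j)\ge b_j\chi'(t_j)$, (13) gives
$$0<r(\varepsilon_k)\le2t_j,\qquad0\le y(\varepsilon_k)\le t_j\qquad(k\ge K_j).\tag{17}$$
If every $C_j$ contains $0$, then $G(0,\cdot)=W$, and (iv) follows. In all cases, $f_k\ge v_k:=\min(W+F_k)$.

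*Step 4: proof of (i).* Fix $j\ge1$ and $q\in C_j$, and write $t=t_{j-1}$. For $K_{j-1}\le k\le K_j$, put $u^k=(q,r(\varepsilon_k),y(\varepsilon_k))$. By (17) and monotonicity, $\|u^k-q\|\le3t$, and the total variation of $u^k$ over this range is at most $3t$.

Compare $G$ and $W$ at $u^k$. The terms of index $i<j$ involving $\varphi_i$ vanish in both sums, because $r(\varepsilon_k)\le2t_i$ and $\varphi_i(q)\le t_i$. The terms of index $j$ agree, because $\varphi_j(q)=0$. Since $\chi$ is $1$-Lipschitz,
$$f_k(u^k)-v_k\le e_k:=\pi_k+\sum_{i>j}a_i.$$
By (13) and (16), $\Gamma\sum_{K_{j-1}\le k<K_j}\lambda_ke_k\le t^2$. In the notation of Lemma 2.2, the subgradient inequality gives
$$D_k\ge f_k(z_\rho^k)-v_k\ge0.\tag{18}$$
Now (9) yields $\|x^l-u^l\|\le\|x^k-u^k\|+4t$, which proves (i).

*Step 5: proof of (ii).* By (i), $\|x^{K_i}\|\le\|x^{K_{i-1}}\|+3$ for all $i$. If $\|x^0\|\le j+3$, it follows that $\|x^{K_{j-1}}\|\le4j$. With $u^k$ as in Step 4, (9) gives
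$$\sum_{K_{j-1}\le k<K_j}\big(\lambda_kD_k+\|z_\rho^k-x^k\|^2\big)\le\Gamma(4j+1+7t)^2\le\Gamma(4j+2)^2.\tag{19}$$

Let $K_j'\le k<K_j''$. Since $\bar r=3t_j<t_{j-1}$, (15) implies
$$v_k\le W(\bar r)+V_k(\bar r)\le V_k(\bar r)+s\eta_k/2.$$
Suppose that $\operatorname{dist}(x^k,C_j)>6t_j$. Then either $\|z^k_\rho-x^k\|\ge t_j$, or $\operatorname{dist}(z^k_\rho,C_j)>5t_j$. In the second case, (12) and (18) give $D_k\ge s\eta_k/2$. In either case, the $k$-th term of (19) is at least the $k$-th term of (14).

This cannot happen for every $k\in[K_j',K_j'')$. Hence $\operatorname{dist}(x^k,C_j)\le6t_j\le2t$ for some such $k$. Apply (i) with $l=K_j$ and with $q$ the point of $C_j$ nearest to $x^k$. This gives (ii). □

### 4.3 Necessity of the fast condition

**Theorem 4.1** *Suppose that (7) fails. There is an $\alpha$-smooth program in $\mathbb R^3$, with one linear constraint and a compact solution set, on which every run with $\delta_k\equiv0$ has both $(1,0,0)$ and $(-1,0,0)$ as cluster points. If $\alpha=1$, the objective is $C^\infty$ with Lipschitz gradient.*

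*Proof.* Use Lemma 4.1 with $\iota=0$, and Proposition 4.1 with $n=1$, $\Pi_k=0$ and $C_j=\{(-1)^j\}$. The resulting $f_k$ are the penalty functions of
$$\min\{G(p,r)+MQ(r,y)\mid -y\le0\}.$$
By Proposition 4.1(iii), the solution set is the nonempty compact set $\{(p,0,0)\mid G(p,0)=0\}$. By Proposition 4.1(ii), $x^{K_j}-((-1)^j,0,0)\to0$ for every starting point. □

## 5. The gap between fast and slow parametrization

We now add the structure used in [1, Theorem 4.2 and Example 4.2]. Call (1) *regular* if:

- $H$ is finite-dimensional and the program is $1$-smooth with $C^2$ data;
- the vectors $\nabla h_i(x)$ span $H$ at every $x$;
- there is an absolutely continuous optimal path $x(\cdot)$ of finite length on $(0,\varepsilon_0]$.

**Theorem 5.1** *Let $\alpha=1$. Assume (6), and suppose that $\psi''$ exists and is continuous and nondecreasing on $(-\infty,\kappa)$.*

(i) *If (7) or (8) holds, every run on every regular program converges to a solution.*

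(ii) *If both (7) and (8) fail, there is a regular program in $\mathbb R^4$, with a $C^\infty$ objective, six linear constraints and a compact solution set, that has the following property. For every run with $\delta_k\equiv0$ and $\|x^0-(1,0,0,0)\|\le1/100$, the set of cluster points is a circle of optimal solutions, of radius at least $1/2$.*

*Proof.* (i) Under (7), apply Theorem 3.1. Under (8), we follow the argument of [1, Theorem 4.2].

Apply Lemma 2.2 with $u^k=x(\varepsilon_k)$ and $e_k=\delta_k$, so that $D_k\ge f_k(z^k_\rho)-\min f_k\ge0$. Some closed ball contains all $z_\rho^k$, all $u^k$ and a Slater point. On this ball, $h_i\ge-b$ and $\sum_i\nabla h_i\nabla h_i^{\mathsf T}\succeq cI$ for some $b,c>0$.

Hence $f(\cdot,\varepsilon)$ is strongly convex with modulus $c\,\varepsilon^{-1}\psi''(-b/\varepsilon)$ on the part of the ball lying in $U_\varepsilon$. By continuity along segments to the Slater point, the same holds on the part lying in $\operatorname{dom}f(\cdot,\varepsilon)$.

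For $s\ge1$, (6) gives $\psi'(-2As)\le\psi'(-s)/2$. Therefore
$$\psi'(-s)/2\le\psi'(-s)-\psi'(-2As)\le2As\,\psi''(-s).$$
Taking $s=b/\varepsilon_k$, we obtain for large $k$
$$D_k\ge\frac{c}{8Ab}\,\psi'(-b/\varepsilon_k)\,\|z^k_\rho-u^k\|^2.$$
Since $\sum\lambda_kD_k<\infty$, (8) implies $\liminf\|z^k_\rho-u^k\|=0$. By Lemma 2.2, $\|x^k-u^k\|\to0$. The path has finite length, so it converges, and its limit is optimal by Lemma 2.4.

(ii) *The program.* For $j\ge0$, let
$$\omega_j=\sum_{i=1}^j\frac1{4i},\qquad q_j=(\cos\omega_j,\sin\omega_j),\qquad C_j=[-q_j,q_j]\subset\mathbb R^2.$$
Slow rotation with square-summable angles is a familiar device in counterexamples for projection methods; compare [15].

Take $F_\varepsilon$ from Lemma 4.1 with $\iota=1$. For $T>1$, put
$$\Pi_\varepsilon(p)=\varepsilon\sum_{i=1}^2\Big[\psi\Big(\frac{p_i-T}{\varepsilon}\Big)+\psi\Big(\frac{-p_i-T}{\varepsilon}\Big)-2\psi\Big(\frac{-T}{\varepsilon}\Big)\Big].$$
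This function is even and convex, so $\Pi_\varepsilon\ge\Pi_\varepsilon(0)=0$. On $B$ it is at most $2\psi'(-(T-1)/\varepsilon)$. Since (8) fails, dominated convergence shows that $\Pi_k=\Pi_{\varepsilon_k}$ satisfies the hypothesis of Proposition 4.1 for large $T$. Let $G$ be the function provided there, and consider
$$\min\{G(p,r)+MQ(r,y)\mid -y\le0,\ \ -1-r\le0,\ \ \pm p_1-T\le0,\ \ \pm p_2-T\le0\}.$$
Its solution set is compact and contains the disc $B$. Up to an additive constant, its penalty function is $G+F_\varepsilon+\Pi_\varepsilon$.

By Proposition 4.1(iv), $x(\varepsilon)=(0,0,r(\varepsilon),y(\varepsilon))$ is a strictly feasible optimal path that tends to $0$. We have $\psi''>0$, since $\psi''$ is nondecreasing and $\psi'$ is strictly increasing. The constraint gradients span $\mathbb R^4$, so the Hessian of the penalty function is positive definite along the path. The implicit function theorem shows that the path is $C^1$. Its coordinates are monotone and bounded, so it has finite length. Thus the program is regular.

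*The iterates stay away from the origin.* Write $X_j=x^{K_j}$ and $d_j=\|X_j-q_j\|$. Put $\nu_0=1/100$ and $\nu_j=12t_{j-1}$ for $j\ge1$, so that $\sum_{j\ge0}\nu_j=0.026$. By Proposition 4.1(ii) and the choice of $x^0$, there are $s_j\in[-1,1]$ with $\|X_j-s_jq_j\|\le\nu_j$ for all $j\ge0$.

For $|s|\le1$,
$$\|sq_{j-1}-q_j\|^2=(1-s)^2+2s\Big(1-\cos\frac1{4j}\Big)\le\|sq_{j-1}-q_{j-1}\|^2+\frac1{16j^2}.$$
Use this with $s=s_{j-1}$, and apply Proposition 4.1(i) with $q=q_j$. We get
$$d_j\le\Big(d_{j-1}^2+\frac1{16j^2}\Big)^{1/2}+2\nu_{j-1}+\nu_j.$$
By induction,
$$d_j\le\Big(d_0^2+\sum_{i\ge1}\frac1{16i^2}\Big)^{1/2}+3\sum_{i\ge0}\nu_i<0.01+0.33+0.078<\frac12.$$
Hence $\liminf s_j\ge1/2$.

*The cluster set.* Lemma 2.2, with $u^k=x(\varepsilon_k)$ and $e_k=0$, shows that $\|x^k\|$ tends to a limit $R$. Thus $s_j\to R\in[1/2,1]$ and $X_j-Rq_j\to0$. The angles $\omega_j$ tend to infinity with increments tending to zero. Every point of the circle $\{(p,0,0)\mid\|p\|=R\}$ is therefore a cluster point.

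Conversely, Proposition 4.1(i) gives
$$\max_{K_{j-1}\le k\le K_j}\|x^k-Rq_j\|\le\|X_{j-1}-Rq_j\|+10t_{j-1}\longrightarrow0,$$
so there are no other cluster points. □

**Example 5.1** *The standard penalties.* The three penalties in the table of §1 satisfy the hypotheses of Theorem 5.1. For general $\alpha$, (5) gives:

- $\theta(\varepsilon)\sim(\alpha\varepsilon\log(1/\varepsilon))^{1+\alpha}$ for the exponential penalty;
- $\theta(\varepsilon)=\varepsilon^{2(1+\alpha)/(2+\alpha)}$ for the inverse barrier;
- $\theta(\varepsilon)=\varepsilon$ for the logarithmic barrier.

Setting $\alpha=1$ yields the table. For the logarithmic barrier, (7) and (8) are complementary, so every schedule works on regular programs. For the inverse barrier with $\lambda_k\equiv1$, the choices $\varepsilon_k=(k+1)^{-1}$ and $\varepsilon_k=(k+1)^{-1/2}$ both work on all regular programs. The intermediate choice $\varepsilon_k=(k+1)^{-2/3}$ does not. □

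## 6. Extension: log-exp smoothing and viscosity methods

For the problem of minimizing $\max_ih_i$, consider
$$f_k(x)=\varepsilon_k\log\sum_{i=1}^m\exp\big(h_i(x)/\varepsilon_k\big).\tag{20}$$
In [1, Example 3.2], convergence is obtained under $\sum\lambda_k\varepsilon_k<\infty$. For smooth data the exact condition is weaker.

**Theorem 6.1** *For $\alpha\in(0,1]$ and a given schedule, the following are equivalent:*

(i) $\sum\lambda_k(\varepsilon_k|\log\varepsilon_k|)^{1+\alpha}<\infty$.

(ii) *Whenever $h_1,\dots,h_m$ are convex functions on a finite-dimensional space, with locally $\alpha$-Hölder gradients, and $\max_ih_i$ attains its minimum, every run for (20) converges to a minimizer.*

*If (i) fails, there is a counterexample with two functions on $\mathbb R^3$. They are $C^\infty$ when $\alpha=1$.*

*Proof.* Condition (i) is (7) for the exponential penalty. Assume it, and apply Proposition 3.1 to the $\alpha$-smooth program $\min\{t\mid h_i(x)-t\le0\}$. Its exponential penalty function $\tilde f_k(x,t)$ is minimized in $t$ at $t=f_k(x)$, with value $f_k(x)+\varepsilon_k$. Hence
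$$g\in\partial_\delta f_k(z)\ \Longrightarrow\ (g,0)\in\partial_\delta\tilde f_k\big(z,f_k(z)\big).$$
The $x$-component of $u(\varepsilon)$ therefore satisfies Proposition 3.1(ii) for (20). The proof of Theorem 3.1(i) now applies. The bounds $\max_ih_i\le f_k\le\max_ih_i+\varepsilon_k\log m$ take the place of Proposition 3.1(i) and Lemma 2.4.

Conversely, suppose that (i) fails, and let $\psi(s)=\log(1+e^s)$. Its derivative is bounded, but the proofs of Lemma 2.3, Lemma 4.1 and Theorem 4.1 never use that $\psi'(s)\to\infty$ as $s\to\kappa$. Since $e^{-s}/2\le\psi'(-s)\le e^{-s}$ for $s\ge0$, Lemma 2.3 shows that its $\theta$ is comparable to that of the exponential penalty. So (7) fails for $\psi$.

Let $f$ be the objective given by Theorem 4.1, and take $h_1=f$ and $h_2=f-y$. Then $\max\{h_1,h_2\}$ attains its minimum $0$, and (20) equals $f+\varepsilon_k\psi(-y/\varepsilon_k)$. No run with $\delta_k\equiv0$ converges. □

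**Remark 6.1** Since $\alpha$ may be arbitrarily small, the condition $\sum\lambda_k\varepsilon_k<\infty$ of [1] cannot be replaced by $\sum\lambda_k\varepsilon_k^{1+\gamma}<\infty$, for any $\gamma>0$, on the class of all $C^1$ convex data.

Finally, consider the viscosity scheme $f_k=f+\varepsilon_kh$ in finite dimension. Here $f$ and $h$ are finite, convex and bounded below, and $\operatorname{Argmin}f\neq\emptyset$. By [1, Theorem 3.1], all runs converge if $\sum\lambda_k\varepsilon_k<\infty$.

For $\sum\lambda_k\varepsilon_k=\infty$ and $\inf\lambda_k>0$, convergence is proved in [1, Theorem 4.3] when $f$ and $h$ have a common minimizer. Remark 4.4 of that paper asks for a result without this assumption. Cabot [10] shows that proximal iterates approach the set of hierarchical minimizers when that set is bounded. Convergence of the sequence itself can fail for every slow schedule.

**Theorem 6.2** *Suppose that $\sum\lambda_k\varepsilon_k=\infty$. There are convex $C^\infty$ functions $f,h\colon\mathbb R^2\to[0,\infty)$ with Lipschitz gradients such that:*

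(i) *the set of minimizers of $h$ over $\operatorname{Argmin}f$ is nonempty and compact;*

(ii) *every run for $f_k=f+\varepsilon_kh$ with $\delta_k\equiv0$ has both $(1,0)$ and $(-1,0)$ as cluster points.*

*Proof.* Let $F_\varepsilon(r,y)=y^2+\varepsilon\chi(2-r)$. Then $y(r,\varepsilon)=0$ and $V_\varepsilon'=-\varepsilon$ on $[0,1]$, so this is a driving family. Apply Proposition 4.1 with $n=1$, $\Pi_k=0$ and $C_j=\{(-1)^j\}$. Take $f=G$ and $h(p,r)=\chi(2-r)$.

Since $h$ is strictly decreasing in $r$ for $r\le0$, Proposition 4.1(iii) shows that the set in (i) is $\{(p,0)\mid G(p,0)=0\}$, which is nonempty and compact. Appending the coordinate $y=0$ turns a run for $f+\varepsilon_kh$ into a run for $G+F_{\varepsilon_k}$. Proposition 4.1(ii) then gives (ii). □
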